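# Dimension-free concentration of superquadratic dynamic risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the entropic risk measure, Lipschitz functions of i.i.d. risks have a quadratically bounded liquidity risk profile, uniformly in the number of risks, exactly when the common law satisfies Talagrand's inequality $T_2$. We consider the dynamic risk measures given by BSDEs with a deterministic convex generator $g(|z|)$ such that $g(z)/z^2$ is positive and nondecreasing. These are not law invariant in general, and we ask which laws can be realized in a Brownian filtration so that a dimension-free bound holds. For $g(z)=z^p/p$ with $p>2$, and for laws on the real line, we give an explicit necessary and sufficient condition for a bound of order $\lambda^p$. As $p$ varies, these conditions form a strictly ordered scale between $T_2$ and the logarithmic Sobolev inequality. For general $g$, we show that every law satisfying $T_2$ on a Polish space has a realization with a finite dimension-free bound if and only if $\int_1^\infty z^{-3}\log g(z)\,dz<\infty$.

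**AMS classification:** 60E15, 60H30, 91G70.

**Keywords:** Dynamic risk measures, backward stochastic differential equations, superquadratic growth, dimension-free concentration, transportation inequalities.

## 1 Introduction

Let $\rho$ be a convex risk measure and $X$ a financial loss. Lacker [16] calls the curve $\lambda\mapsto\rho(\lambda X)$ the *liquidity risk profile* of $X$, and studies bounds
$$\rho(\lambda X)\le\lambda E[X]+l(\lambda)\quad\text{for all }\lambda\ge0.\tag{1.1}$$
For a large portfolio $X=\phi(S_1,\dots,S_n)$ of independent risks, one wants $l$ to be independent of $n$. When $\rho$ is entropic, Gozlan [12] showed that a quadratic bound of this kind for all Lipschitz $\phi$ is equivalent to Talagrand's inequality $T_2$. Lacker observed that tensorization rests on time consistency, a property which singles out the entropic family among law-invariant risk measures [15].

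Tangpi [21] therefore turned to time-consistent risk measures in a Brownian filtration. He obtained (1.1) for Lipschitz functionals of the Brownian motion, and pointed out that superquadratic generators lead to transport inequalities in which a subquadratic penalty replaces the entropy. This leaves two questions. Which laws satisfy such inequalities in a dimension-free way? Do they describe a concentration phenomenon different from the classical ones?

The purpose of this paper is to answer both questions for power generators on the real line, and to determine the generators for which $T_2$ alone gives a finite bound.

Let $(\mathcal F_t)_{t\in[0,1]}$ be the completed filtration of a $d$-dimensional Brownian motion $W$. A *generator* will be a convex function $g:\mathbb R_+\to\mathbb R_+$ such that $g(0)=0$ and $g(z)/z^2$ is positive and nondecreasing. Put $g^*(s):=\sup_{z\ge 0}(sz-g(z))$. Let $\mathcal Q$ be the set of predictable processes $q$ with $\int_0^1|q_t|^2dt<\infty$ a.s. whose stochastic exponential $D^q$ is bounded, and put $Q^q:=D^q_1\cdot P$. For $X\in L^2$ define
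$$\rho^g(X):=\sup_{q\in\mathcal Q}\big(E_{Q^q}[X]-\alpha(q)\big),\qquad \alpha(q):=E_{Q^q}\int_0^1g^*(|q_t|)\,dt.\tag{1.2}$$
This is the initial value of the minimal supersolution of the BSDE with generator $g(|z|)$, see [8, Theorem 3.10]. We only use the formula (1.2). For $g(z)=z^p/p$ we write $\rho_p$.

For $p>2$ the value $\rho_p(X)$ depends on when $X$ is revealed. Compressing a claim into $[0,\varepsilon]$ by Brownian scaling preserves its law, and sends its risk to the essential supremum as $\varepsilon\to0$. We therefore consider the best realization of a law, as in the $g$-expectation of distributions of [22].

**Definition 1.1.** Let $\mu$ be a probability measure with finite second moment on a Polish space $(E,\mathsf d)$, and let $l:\mathbb R_+\to\mathbb R_+$. We say that $\mu$ has *dimension-free concentration for $\rho^g$ with function $l$* if the following holds. For every $n$ there are a dimension $d$ and independent $\mathcal F_1$-measurable variables $S_1,\dots,S_n$ with law $\mu$ such that $\rho^g$ satisfies (1.1) for $X=\phi(S_1,\dots,S_n)$, whenever $\phi$ is 1-Lipschitz for the distance $(\sum_i\mathsf d(y_i,y_i')^2)^{1/2}$.

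For $\mu$ on $\mathbb R$, let $x$ be the nondecreasing left-continuous map sending the Laplace law $\frac12e^{-|s|}ds$ to $\mu$. For $s\ge0$ put
$$x_+(s):=x(s)-x(0),\qquad x_-(s):=x(0)-x(-s).$$
Thus $x(s)$ is the value at risk at level $e^{-s}/2$. The first main result reads as follows.

**Theorem 1.2.** *Let $2<p<\infty$ and let $\mu$ be a probability measure on $\mathbb R$ with finite second moment. The following are equivalent.*

*(i) For some $C$, $\mu$ has dimension-free concentration for $\rho_p$ with $l(\lambda)=C\lambda^p$.*

*(ii) $\mu$ satisfies a Poincaré inequality and, for both signs,*
$$\sup_{m\in\mathbb N}\ \sum_{k\ge0:\ 2^k\le m}\left(\frac{x_\pm(m)-x_\pm(m-2^k)}{2^{k/2}}\right)^{\frac{2p}{p-2}}<\infty.\tag{1.3}$$

*In that case one can take $d=n$ and $S_i=F(W^i)$ for a single functional $F$. Alternatively, for any fixed $d$, one can take a single infinite sequence $(S_i)$ of functionals of $W^1$.*

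At $p=2$ the sum in (1.3) formally becomes a supremum, and (ii) becomes Gozlan's criterion for $T_2$ on the line [13]. In Corollary 3.2 we deduce that on the line property (i) strictly strengthens with $p$. It is strictly stronger than $T_2$ and strictly weaker than the logarithmic Sobolev inequality.

The second main result concerns arbitrary spaces and generators.

**Theorem 1.3.** *For a generator $g$, the following are equivalent.*

*(a) $\displaystyle\int_1^\infty z^{-3}\log g(z)\,dz<\infty$.*

*(b) There are a functional $U$ of $W^1$, uniform on $[0,1]$, and a finite function $l$, such that $\rho^g$ satisfies (1.1) for every $\sigma(U)$-measurable $X\in L^2$ with*
$$P(|X-E[X]|>y)\le2e^{-y^2}\quad\text{for all }y>0.\tag{1.4}$$

*(c) Every probability measure on a Polish space which satisfies $T_2$ has dimension-free concentration for $\rho^g$ with some finite function $l$.*

For example, (a) holds if $g$ grows like $\exp(z^{2-\varepsilon})$ and fails if $g$ grows like $\exp(z^2)$. No regularity of the claim is required in (b). For $\rho_p$, the price of assuming only $T_2$ is a power of $\log\lambda$, whose critical exponent is found in Corollary 3.3. All our upper bounds pass to random generators dominated by $g(|z|)$, since these have larger penalties.

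Among the works following [21], Backhoff-Veraguas, Lacker and Tangpi [1] prove Sanov and Schilder theorems for functionals of the form (1.2). Bartl and Tangpi [2] establish $T_2$ for solutions of BSDEs with Lipschitz terminal values. Bayraktar and Lim [3] obtain quadratic bounds (1.1) for stochastic integrals from adapted transport-entropy inequalities. The concentration results in these papers give sufficient conditions on a prescribed claim. The necessary and sufficient conditions known to us are those of the law-invariant theory [4, 6, 12, 13, 16].

The proofs rest on the fact that each dyadic scale of the tail needs its own share of the time interval. For the lower bounds we test with best-of claims $\max_{i\in A}S_i$ for a random set $A$, using Föllmer's drift (see [17]). For Theorem 1.2 we write a variable with law $\mu$ in terms of maxima and minima of independent variables, and use the Girsanov coupling of [6, 9]. The factor $U$ in Theorem 1.3 adapts an idea from random selection protocols [10, 11], where the set of candidates is reduced repeatedly by an averaging sampler.

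Both theorems are proved in the next section. The last section contains consequences for transport and functional inequalities.

## 2 Concentration of superquadratic risk measures

**2.1 Preliminaries.** Constants $c,C\in(0,\infty)$ may change from line to line. They may depend on $\mu$ and $g$, but never on $n$, $d$, $q$ or the scales $m,k,K$. We write $u\asymp v$ if $cv\le u\le Cv$. For $p>2$ put
$$r:=\frac p{p-1},\qquad\beta:=\frac{2p}{p-2}=\frac{2r}{2-r}.$$

The function $\zeta(s):=g^*(s)/s$ is positive, nondecreasing and unbounded. Since $g(z)/z^2$ is nondecreasing, $g^*(s)/s^2$ is nonincreasing. Hence
$$g^*(s)\le g^*(s_0)\big(1+s^2/s_0^2\big),\qquad g^*(u+v)\le2g^*(u)+2g^*(v).\tag{2.1}$$

Recall that $\mu$ satisfies $T_2$ if $\mathcal W_2(\nu,\mu)^2\le CH(\nu|\mu)$ for all $\nu$, where $\mathcal W_2$ is the Wasserstein distance and $H$ the relative entropy [20]. On $\mathbb R$, the Poincaré and logarithmic Sobolev inequalities bound $\operatorname{Var}_\mu(f)$ and $\operatorname{Ent}_\mu(f^2)$, respectively, by $C\int f'^2d\mu$ for $f\in C^1$. We use three known facts.

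- $T_2$ holds if and only if there is $C$ such that $\mu^{\otimes n}(|\phi-\int\phi\,d\mu^{\otimes n}|>y)\le2e^{-y^2/C}$ for all $n$, all $y>0$ and all 1-Lipschitz $\phi$ [12].
- $T_2$ implies the Poincaré inequality [19].
- On $\mathbb R$, $T_2$ holds if and only if the Poincaré inequality holds and $|x(s)-x(t)|\le C\sqrt{1+|s-t|}$ [13].

The next lemma is the easy half of the criteria of Muckenhoupt and of Bobkov and Götze, see [4].

**Lemma 2.1.** *If $\mu$ satisfies a Poincaré inequality on $\mathbb R$, then $x_\pm$ are locally absolutely continuous and*
$$\int_m^{m+1}x_\pm'(s)^2\,ds\le C\quad\text{for all }m\ge0.\tag{2.2}$$
*If $\mu$ satisfies a logarithmic Sobolev inequality, the right side can be replaced by $C/(1+m)$.*

*Proof.* Take $m=s_0<\dots<s_N=m+1$. Let $c_j$ be the difference quotient of $x$ on $[s_{j-1},s_j]$, and put $\Sigma:=\sum_jc_j^2(s_j-s_{j-1})$. Let $f$ vanish on $(-\infty,x(m)]$ and have derivative $c_j$ on $(x(s_{j-1}),x(s_j))$ and $0$ elsewhere. Approximating $f'$ from below by continuous functions, we may use $f$ as a test function. We have
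$$\int f'^2d\mu\le\tfrac12e^{-m}\Sigma,\qquad\mu(f\ne0)\le\tfrac12e^{-m},\qquad\mu(f=\Sigma)\ge\tfrac12e^{-m-1}.$$
Thus $\operatorname{Var}_\mu(f)\ge ce^{-m}\Sigma^2$ and $\operatorname{Ent}_\mu(f^2)\ge c(1+m)e^{-m}\Sigma^2$. So $\Sigma\le C$, respectively $\Sigma\le C/(1+m)$, for every partition. F. Riesz's characterization of functions with square-integrable derivative gives the claim for $x_+$. The argument for $x_-$ is symmetric. ∎

**2.2 A lower bound for best-of claims.** The following lemma applies to every realization of $\mu^{\otimes n}$.

**Lemma 2.2.** *Let $\mu$ satisfy a Poincaré inequality on $\mathbb R$ and have dimension-free concentration for $\rho^g$ with function $l$. For every $m\in\mathbb N$ and each sign there are numbers $\delta_k\ge2^{-k}$, $k\ge0$, with $\sum_k\delta_k\le3$, such that for all $\lambda\ge0$ and all $K\ge0$ with $2^K\le m$,*
$$\frac\lambda2\big(x_\pm(m)-x_\pm(m-2^K)-C\big)\le l(\lambda)+4g^*(1)+6\sum_{k=0}^K\delta_k\,g^*\Big(\sqrt{2^k/\delta_k}\Big).\tag{2.3}$$

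*Proof.* By symmetry it suffices to treat $x_+$. Let $n:=\lceil e^m\rceil$ and take $S_1,\dots,S_n$ as in Definition 1.1. Let $(w_i)$ be the uniform probability vector on the set of indices attaining $\max_iS_i$, and write
$$\pi^i_t:=E[w_i|\mathcal F_t]=\frac1n+\int_0^tZ^i_s\,dW_s.$$
Then $\sum_i\pi^i=1$ and $\sum_iZ^i=0$. Also $Z^i=0$ a.e. on $\{\pi^i=0\}$. With $0/0:=0$, put
$$q^i:=Z^i/\pi^i,\qquad\tau^i_k:=\inf\{t:\pi^i_t\ge e^{-2^k}\}\wedge1,\qquad\tau^i_{-1}:=1.$$

Let $\mathsf P$ be the probability measure $\pi^i_t\,dt\,dP$ on triples $(i,t,\omega)$. The sets $R_k:=\{\tau^i_k\le t<\tau^i_{k-1}\}$ are disjoint. Define $\delta_k:=\mathsf P(R_k)+2^{-k}$. Itô's formula for $\pi\log\pi$ gives
$$\int_{R_k}|q^i|^2d\mathsf P\le\sum_iE\int_{\tau_k^i}^1\frac{|Z^i_t|^2}{\pi^i_t}\,dt=2\sum_iE\Big[w_i\log\frac{w_i}{\pi^i_{\tau^i_k}}\Big]\le2^{k+1}.$$
By (2.1) with $s_0^2=2^k/\delta_k$,
$$\int_{R_k}g^*(|q^i|)\,d\mathsf P\le3\delta_k\,g^*\Big(\sqrt{2^k/\delta_k}\Big).\tag{2.4}$$

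Fix $K$ with $2^K\le m$. Put $a:=\lceil ne^{-2^K}\rceil$ and $\kappa:=a/n$. For a set $A$ of $a$ indices let $\xi_i:=1_A(i)$ and
$$D_t:=\frac1{2\kappa}\sum_i(\xi_i+\kappa)\pi^i_t.$$
This is a bounded martingale with $D_0=1$ and $D\ge1/2$. Thus $D=D^q$ for
$$q=\frac1{2\kappa D}\sum_i(\xi_i-\kappa)Z^i\in\mathcal Q.$$
We have $|q|\le u+v$, where
$$u_t:=\frac1{2\kappa D_t}\Big|\sum_i(\xi_i-\kappa)Z^i_t1_{\{t<\tau^i_K\}}\Big|,\qquad v_t:=\sum_i\frac{(\xi_i+\kappa)\pi^i_t}{2\kappa D_t}\,|q^i_t|1_{\{t\ge\tau^i_K\}}.$$

Let $\mathbb E_A$ denote the average over all sets $A$ of size $a$. For fixed vectors $z_i$ one has $\mathbb E_A|\sum_i(\xi_i-\kappa)z_i|^2\le2\kappa\sum_i|z_i|^2$. Moreover $\pi^i\le e^{-2^K}$ up to time $\tau^i_K$, because $1/n\le e^{-2^K}$. Therefore
$$\mathbb E_AE_{Q^q}\int_0^1u_t^2\,dt\le\frac1\kappa\sum_iE\big[(\pi^i_{\tau^i_K})^2\big]\le\frac{e^{-2^K}}\kappa\le1.$$
The coefficients in $v$ sum to one, so Jensen's inequality gives
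$$\mathbb E_AE_{Q^q}\int_0^1g^*(v_t)\,dt\le\sum_{k\le K}\int_{R_k}g^*(|q^i|)\,d\mathsf P.$$
By (2.1) and (2.4), for some $A$ the penalty $\alpha(q)$ is at most the sum of the last two terms of (2.3).

For this $A$ take the 1-Lipschitz claim $X:=\max_{i\in A}S_i$, and put $M(j):=E[\max_{i\le j}S_i]$. If $i\in A$ and $w_i>0$, then $X=\max_{j\le n}S_j$. By exchangeability $E[w_iX]=M(n)/n$ for $i\in A$. Hence
$$E_{Q^q}[X]-E[X]=\tfrac12\big(M(n)-M(a)\big).$$
By Lemma 2.1, $|x(s)-x(t)|\le C(1+|s-t|)$. The maximum of $j$ independent Laplace variables is within bounded $L^1$ distance of $\log j$, so $|M(j)-x(\log j)|\le C$. It follows that $M(n)-M(a)\ge x(m)-x(m-2^K)-C$. Now (1.1) and (1.2) give (2.3). ∎

*Proof of Theorem 1.2, (i) ⇒ (ii).* Let $X=\phi(S_1,\dots,S_n)$ with $\phi$ bounded and 1-Lipschitz. Let $Q^q$ have density proportional to $e^{tX}$, so that $E_{Q^q}\int_0^1|q_s|^2ds=2H(Q^q|P)$. Optimizing (1.1) over $\lambda$ and using $r<2$, we get
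$$E_{Q^q}[X]-E[X]\le C\alpha(q)^{1/r}\le C\sqrt{H(Q^q|P)}.$$
Consequently, for $t\ge0$,
$$\log E[e^{t(X-E[X])}]=t\big(E_{Q^q}[X]-E[X]\big)-H(Q^q|P)\le Ct^2.$$
By truncation this extends to all 1-Lipschitz $\phi$. So $\mu$ satisfies $T_2$, and hence a Poincaré inequality.

We may now optimize (2.3) over $\lambda$. With $\varepsilon_K:=2^{-K/2}(x_\pm(m)-x_\pm(m-2^K))$, this gives
$$\varepsilon_K^r\le C2^{-Kr/2}+C\sum_{k\le K}2^{-(K-k)r/2}\,\delta_k^{1-r/2}.$$
Since $(1-r/2)\beta/r=1$ and $\sum_k\delta_k\le3$, Young's convolution inequality bounds the right side in $\ell^{\beta/r}$, uniformly in $m$. This is (1.3). ∎

**2.3 Stable realizations on the line.** We first extract many independent normal variables from one Brownian motion, on prescribed time intervals.

**Lemma 2.3.** *Let $(I_\iota)$ be a countable family of nondegenerate subintervals of $[0,1]$, with repetitions allowed. There is an orthonormal family $(e_\iota)$ in $L^2[0,1]$ such that $e_\iota$ is supported in $I_\iota$ and*
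$$\sum_\iota|I_\iota|^{2/\beta}\Big(\int_0^1fe_\iota\,dt\Big)^2\le C\|f\|_{L^r}^2\quad\text{for all }f\in L^r[0,1].$$
*The constant depends only on $p$.*

*Proof.* Enumerate the family and choose dyadic intervals $I'_\iota\subset I_\iota$ with $|I'_\iota|\ge|I_\iota|/4$. Choose strictly increasing integers $n_\iota$, with $n_\iota$ larger than the generation of $I'_\iota$. Let $e_\iota$ be $|I'_\iota|^{-1/2}1_{I'_\iota}$ times the $n_\iota$-th Rademacher function. These are martingale differences on $[0,1]$, and so they are orthonormal. The inequalities of Burkholder and Minkowski give
$$\Big\|\sum_\iota a_\iota e_\iota\Big\|_{L^p}^2\le C\sum_\iota a_\iota^2\|e_\iota\|_{L^p}^2\le C\sum_\iota a_\iota^2|I_\iota|^{-2/\beta}.$$
The claim follows by duality. ∎

Given an interval $I$, cut it from left to right into intervals $I^j$ of length $|I|/(j(j+1))$, $j\ge1$. A *normal variable on $I$* is the standard Gaussian variable
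$$N:=\sqrt3\sum_{j\ge1}2^{-j}G_j,\qquad G_j:=\int_0^1e_j\,dW^1,$$
where $e_j$ is the function attached to $I^j$. We shall use countably many such variables. Lemma 2.3 is applied once to all of their subintervals, so that they are independent.

Fix $q\in\mathcal Q$ and write $Q:=Q^q$. Put $h_j:=\int_0^1q^1e_j\,dt$, where $q^1$ is the first coordinate of $q$. A hat on a random variable means that every $G_j$ is replaced by $\widehat G_j:=G_j-h_j$. By Girsanov's theorem, the hatted variables have under $Q$ the joint law that the original ones have under $P$. Those located after time $t$ are $Q$-independent of $\mathcal F_t$. Put
$$\mathcal R(N):=\sum_j|I^j|^{2/\beta}E_Q[h_j^2].$$
Summing over all the normal variables, Lemma 2.3 gives
$$\sum_N\mathcal R(N)\le CE_Q\|q^1\|_{L^r}^2.\tag{2.5}$$

**Lemma 2.4.** *Let $N$ be a normal variable on $I=[a,b]$. Let $\varphi$ be a random locally absolutely continuous function which is $Q$-independent of $\mathcal F_b$. Then*
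$$E_Q|\varphi(N)-\varphi(\widehat N)|^2\le C\,[\varphi]\,|I|^{-2/\beta}\,\mathcal R(N),\qquad[\varphi]:=\sup_{v\in\mathbb R}\int_v^{v+1}E_Q[\varphi'(u)^2]\,du.$$

*Proof.* Put $\xi_j:=\sqrt3\sum_{i>j}2^{-i}\widehat G_i$ and $N_j:=\sqrt3\sum_{i\le j}2^{-i}G_i+\xi_j$. Then $N_0=\widehat N$, $N_j\to N$ a.s., and $N_j-N_{j-1}=\sqrt3\,2^{-j}h_j$.

Let $b_j$ be the right endpoint of $I^j$. Under $Q$, the $\sigma$-algebra $\mathcal F_{b_j}$, the variable $\xi_j$ and the function $\varphi$ are independent, and $\xi_j$ is Gaussian with variance $4^{-j}$. Hence $E_Q[\varphi'(v+\xi_j)^2]\le C2^j[\varphi]$ for every $v$. Conditioning on $\mathcal F_{b_j}$ and using the Cauchy–Schwarz inequality, we get
$$E_Q|\varphi(N_j)-\varphi(N_{j-1})|^2\le C2^{-j}[\varphi]\,E_Q[h_j^2]\le Cj^22^{-j}[\varphi]\,|I|^{-2/\beta}\mathcal R(N).$$
Sum the $L^2(Q)$ norms over $j$ and apply Fatou's lemma. ∎

**Proposition 2.5.** *Assume (ii) of Theorem 1.2. There is a function $S$ of countably many normal variables which has law $\mu$ and satisfies, for all $d$ and all $q\in\mathcal Q$,*
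$$E_Q|S-\widehat S|^2\le C\sum_N\mathcal R(N).$$
*The sum runs over the normal variables used in $S$.*

*Proof.* In Steps 1–3 we write $x$ for $x_+$.

*Step 1: an exponential variable as a maximum.* For $m\ge1$, let $K$ be given by $2^{K-1}<m\le2^K$. For $0\le k\le K$ put
$$s_k:=(m-2^k)^+,\qquad\psi_k:=1+x(m)-x(s_k),\qquad\varepsilon_k:=2^{-k/2}\psi_k.$$
Condition (1.3) and the binary expansion of $m$ give $x(m)\le C\sqrt m$, which controls the term $k=K$. Therefore
$$\sum_{k=0}^K\varepsilon_k^\beta\le C.\tag{2.6}$$

Split $(0,m]$ into the layers $J_0:=(s_0,m]$ and $J_k:=(s_k,s_{k-1}]$, $1\le k\le K$. On $J_k$ with $k\ge1$ define
$$\theta_m(s):=1+\min\big(2^kx'(s)/\psi_k,\ 8^k\big).$$
Then $\int_{J_k}\theta_m\le2^{k+1}$. Hence, for $0<s\le m-1$,
$$\theta_m(s)\le16(m-s)^3,\qquad\Theta_m(s):=\int_s^{m-1}\theta_m\le8(m-s).$$

Let $\nu(s):=\frac12(e^{s/2}-1)^{-1}$, so that $\exp(-\int_s^\infty\nu)=1-e^{-s/2}$. On $(0,m-1]$ put
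$$\nu_m(s):=\eta\,\theta_m(s)\,e^{-m/2+\Theta_m(s)/32}\le16\eta\,e^{-s/2}(m-s)^3e^{-(m-s)/4}.$$
Fix the absolute constant $\eta>0$ so small that $\sum_{m\ge s+1}\nu_m(s)\le\nu(s)/2$ for all $s>0$. On $(m-1,m]$ put $\nu_m:=\nu-\sum_{j>m}\nu_j$, which lies between $\nu/2$ and $\nu$. Put $\nu_m:=0$ beyond $m$. Then $\sum_m\nu_m=\nu$.

Let $\bar\nu_m(s):=\int_s^\infty\nu_m$. We shall construct independent variables $\Xi_m\in[0,m]$ with $P(\Xi_m\le s)=e^{-\bar\nu_m(s)}$ for $s\ge0$. Their supremum is then exponential with rate $1/2$.

Write $1-e^{-\bar\nu_m}=e^{-V}$ on $[0,m)$, so that $V'=\nu_m/(e^{\bar\nu_m}-1)$. We claim that
$$V(0)\le Cm,\qquad V'\asymp\theta_m\ \text{ on }(0,m-1],\qquad V'(s)\asymp\frac1{m-s}\ \text{ on }(m-1,m).\tag{2.7}$$
Let $m\ge2$. On $J_0$ we have $\nu_m\asymp e^{-m/2}$. On $(0,m-1]$ we have
$$\bar\nu_m=\bar\nu_m(m-1)+32\eta\,e^{-m/2}\big(e^{\Theta_m/32}-1\big)\asymp e^{-m/2+\Theta_m/32}\le1.$$
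So $V'\asymp\nu_m/\bar\nu_m$, and (2.7) follows. For $m=1$ we have $\nu_1(s)\asymp1/s$ and $\nu_1(s)=1/s+O(1)$. Thus $e^{\bar\nu_1(s)}-1\asymp(1-s)/s$ and $V(0)=0$, which again gives (2.7).

*Step 2: each $\Xi_m$ as a minimum.* Fix $m$. On the layer $J_j$ put $\chi_k:=0$ for $k<j$, $\chi_k:=2^{j-k-1}$ for $j\le k<K$, and $\chi_K:=2^{j-K}$. These functions sum to one. Hence $V=\sum_kV_k$, where
$$V_k(s):=V(0)1_{\{k=K\}}+\int_0^s\chi_kV'.$$
On $[s_k,m)$ the function $V_k$ increases to infinity, with derivative bounded away from zero. By (2.7),
$$V_k(s)\le C2^k+C\log^+\frac1{m-s}.$$

Let $\Phi$ be the standard normal distribution function and $\Lambda:=-\log(1-\Phi)$. Put
$$\sigma_k(u):=\inf\{s\ge s_k:V_k(s)\ge\Lambda(u)\}.$$
This function is nondecreasing and locally Lipschitz. From $\Lambda'\le C\sqrt{1+\Lambda}$ and (2.7) we obtain, for a.e. $u$,
$$\sigma_k'(u)\le C2^{3k/2}.\tag{2.8}$$
In the same way,
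$$\sigma_k'(u)\le\frac{C2^{k/2}}{\theta_m(\sigma_k(u))}\quad\text{if }k\ge2\text{ and }\sigma_k(u)\in J_k\cup J_{k-1}.\tag{2.9}$$

By (2.6) there are consecutive intervals $I_K,I_{K-1},\dots,I_0$ in $[1/2,1]$, in this order, with $|I_k|=c\,\varepsilon_k^\beta$. Let $N_k$ be a normal variable on $I_k$ and put
$$\Xi_m:=\min_{0\le k\le K}\sigma_k(N_k).$$
Since $P(\sigma_k(N_k)>s)=e^{-V_k(s)}$, this variable has the required law. New normal variables are used for each $m$.

*Step 3: stability of $x(\Xi_m)$.* We prove that
$$E_Q|x(\Xi_m)-x(\widehat\Xi_m)|^2\le C\sum_{k=0}^K\mathcal R(N_k).\tag{2.10}$$
For $2\le k\le K$, (2.7) gives $V_{k-1}(s_{k-2})\ge c_12^k$ with a constant $c_1>0$. Put $c_0:=\sqrt{c_1}/2$ and $L_0:=m$, and define
$$L_k:=\sigma_{k-1}\big(\widehat N_{k-1}+c_02^{k/2}\big)\ \ (k\ge1),\qquad\varphi_k(u):=x\big(\sigma_k(u)\wedge L_k\big).$$
Since $\Lambda(u)\le C+u^2$, we have
$$Q(L_k>s_{k-2})\le Ce^{-c2^k}\quad\text{for }k\ge2.\tag{2.11}$$

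We claim that $[\varphi_k]\le C\varepsilon_k^2$. Note that $\varepsilon_k^2\ge2^{-k}$. On any set of $u$ where $\sigma_k'\le B$, a change of variables and (2.2) give
$$\int(x\circ\sigma_k)'(u)^2\,du\le B\int_{s_k}^mx'(s)^2\,ds\le CB2^k.\tag{2.12}$$
For $k\le1$ the claim follows from (2.8) and (2.12). For $k\ge2$ we distinguish three cases according to $s=\sigma_k(u)$.

- If $s>s_{k-2}$, then $\varphi_k'(u)=0$ unless $L_k>s_{k-2}$. By (2.8), (2.11) and (2.12), these $u$ contribute at most $C2^{5k/2}e^{-c2^k}$.
- If $s\in J_j$ with $j\in\{k-1,k\}$ and $\theta_m(s)\ge8^j$, then (2.9) and (2.12) bound the contribution by $C2^{-3k/2}$.
- If $s\in J_j$ with $j\in\{k-1,k\}$ and $\theta_m(s)<8^j$, then $\theta_m(s)\ge2^jx'(s)/\psi_j$. By (2.9), $\varphi_k'(u)\le C2^{k/2-j}\psi_j\le C\varepsilon_k$.

The set where $\sigma_k(u)=s_k$ contributes nothing. This proves the claim.

Let $A_k:=\{|N_k-\widehat N_k|>c_02^{k/2}\}$. Put $\widetilde N_k:=\widehat N_k$ on $A_k$ and $\widetilde N_k:=N_k$ elsewhere, and let $\widetilde\Xi:=\min_k\sigma_k(\widetilde N_k)$. The oscillation of $x\circ\sigma_k$ is at most $\psi_k$, so
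$$|x(\Xi_m)-x(\widetilde\Xi)|\le\max_k\psi_k1_{A_k}\le C\max_k\varepsilon_k|N_k-\widehat N_k|.$$
Both $\widetilde\Xi$ and $\widehat\Xi_m$ are at most $L_k$ for every $k$. Thus $x(\widetilde\Xi)=\min_k\varphi_k(\widetilde N_k)$ and $x(\widehat\Xi_m)=\min_k\varphi_k(\widehat N_k)$. It follows that
$$|x(\widetilde\Xi)-x(\widehat\Xi_m)|\le\max_k|\varphi_k(N_k)-\varphi_k(\widehat N_k)|.$$

Bound the squared maxima by sums of squares, and apply Lemma 2.4 to the identity and to $\varphi_k$. The independence assumption holds because $I_{k-1}$ lies after $I_k$. As $\varepsilon_k^2|I_k|^{-2/\beta}$ is constant, we obtain (2.10).

*Step 4: conclusion.* Put $\Xi^+:=\sup_m\Xi_m$. Construct $\Xi^-$ in the same way from $x_-$, with new normal variables. Summing (2.10) over $m$ gives
$$E_Q|x_\pm(\Xi^\pm)-x_\pm(\widehat\Xi^\pm)|^2\le C\sum_N\mathcal R(N).\tag{2.13}$$

Let $N_*$ be a normal variable on $[0,1/2]$ and $\kappa(u):=-2\log\big(2(1-\Phi(u^+))\big)$. Define
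$$S:=x(0)+x_+\big(\kappa(N_*)\wedge\Xi^+\big)-x_-\big(\kappa(-N_*)\wedge\Xi^-\big),$$
where $x(0)$ again refers to the original quantile map. Given $\pm N_*>0$, the variable $\kappa(\pm N_*)$ is exponential with rate $1/2$, and its minimum with $\Xi^\pm$ is exponential with rate $1$. Hence $S$ has law $\mu$.

First replace $\Xi^\pm$ by $\widehat\Xi^\pm$. The resulting change is controlled by (2.13). Then replace $N_*$ by $\widehat N_*$, using Lemma 2.4 with $\varphi(u)=x_\pm(\kappa(\pm u)\wedge\widehat\Xi^\pm)$. Since $\kappa'\le C\sqrt{1+\kappa}$, (2.2) gives
$$[\varphi]\le C\int_0^\infty x_\pm'(s)^2\sqrt{1+s}\,e^{-s/2}\,ds\le C.$$
This completes the proof. ∎

*Proof of Theorem 1.2, (ii) ⇒ (i).* Construct $S_1,S_2,\dots$ as in Proposition 2.5 from disjoint families of normal variables. Put
$$\Delta^2:=\sum_{i\le n}|S_i-\widehat S_i|^2,\qquad R:=\Big(\int_0^1|q_t|^rdt\Big)^{1/r}.$$
By (2.5),
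$$E_Q[\Delta^2]\le CE_Q[R^2].\tag{2.14}$$
If instead $d=n$ and $S_i=F(W^i)$, then (2.14) follows from (2.5) for each coordinate and Minkowski's inequality $\sum_i\|q^i\|_{L^r}^2\le R^2$.

We lower the exponent by Lenglart's argument [18]. For $y>0$, set $q$ equal to zero after the time at which $\int_0^t|q_s|^rds$ reaches $y^r$. On $\{R<y\}$ this changes neither the density nor $\Delta$, and $R\wedge y$ has the same law under the two measures. Applying (2.14) to the stopped process gives
$$Q(\Delta>y)\le Q(R\ge y)+Cy^{-2}E_Q[(R\wedge y)^2].$$
Integrate against $ry^{r-1}dy$. Since $r<2$, we get
$$E_Q[\Delta^r]\le CE_Q[R^r]\le C\alpha(q).\tag{2.15}$$

Under $Q$, the vector $(\widehat S_1,\dots,\widehat S_n)$ has law $\mu^{\otimes n}$. Therefore, for $X=\phi(S_1,\dots,S_n)$ with $\phi$ 1-Lipschitz,
$$\lambda\big(E_Q[X]-E[X]\big)-\alpha(q)\le C\lambda\,\alpha(q)^{1/r}-\alpha(q)\le C\lambda^p.$$
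Taking the supremum over $q$ proves (i). ∎

**Example 2.6.** For $a\ge0$ let
$$\omega_a(L):=\int_0^L(e+t)^{-1/2}\log^{-a}(e+t)\,dt.$$
Cut $(0,\infty)$ into the blocks $(0,1],(1,2],(2,4],\dots$. Let $x$ be the odd continuous function with $x'(s)=\omega_a'(2^j-s)$ on the block with right endpoint $2^j$. Let $\mu_a$ be the image of the Laplace law under $x$.

An interval of length $L\ge1$ in $\mathbb R_+$ meets at most two blocks partially. The blocks it contains have dyadic lengths at most $L$, each occurring at most twice. Since $\omega_a$ is concave and $\omega_a(L)\asymp\sqrt L\log^{-a}(e+L)$, the increment of $x$ over the interval is at most $C\omega_a(L)$. On the other hand,
$$x(2^j)-x(2^j-2^K)=\omega_a(2^K)\asymp2^{K/2}(1+K)^{-a}\quad\text{for }K<j.\tag{2.16}$$
As $x$ is Lipschitz, $\mu_a$ inherits the Poincaré inequality from the Laplace law. So $\mu_a$ satisfies $T_2$ for every $a\ge0$. It satisfies (1.3) if and only if $a>\frac12-\frac1p$.

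**2.4 A universal risk factor.** Let $\delta_k>0$, $k\ge0$, satisfy $\sum_k\delta_k\le1$. Put $t_k:=\sum_{j\ge k}\delta_j$ and $I_k:=[t_{k+1},t_k]$, so that large indices come first in time. For $q\in\mathcal Q$ define
$$y_k:=\delta_k^{-1/2}\int_{I_k}|q_t|\,dt,\qquad Y:=\max\{y_k:\ y_k\ge2^{k/4}\},$$
with $\max\emptyset:=0$. The set is finite because $y_k\le\|q\|_{L^2}$.

**Proposition 2.7.** *There is a functional $U$ of $W^1$, uniform on $[0,1]$, with the following property. For all $q\in\mathcal Q$ and all $\sigma(U)$-measurable $X$ satisfying (1.4),*
$$E_{Q^q}[X]-E[X]\le C+CE_{Q^q}[Y],$$
*where $C$ is an absolute constant.*

*Proof.* *Step 1: construction.* Identify $\mathbb F_k:=\{0,1\}^{2^k}$ with a field. As sets, $\mathbb F_k=\mathbb F_{k-1}^2$. Divide $I_k$ into $2^k$ equal intervals, and let $\xi_k\in\mathbb F_k$ record the signs of the increments of $W^1$ over them. For $k\ge1$ write $\xi_k=(a_k,b_k)\in\mathbb F_{k-1}^2$, and define
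$$U_0:=\xi_0,\qquad U_k:=(U_{k-1},\ a_kU_{k-1}+b_k).$$
Thus $\xi_k$ selects a line in the plane $\mathbb F_{k-1}^2$, and the later stages select a point on that line. Each word $U_k$ is uniform and extends $U_{k-1}$. Let $U$ have the limiting word as its binary expansion.

*Step 2: the law of one stage.* Write $Q:=Q^q$. Fix $K\ge0$, and for $k>K$ put
$$\vartheta_k:=2^{-(k-K)/8},\qquad\eta_k:=\vartheta_k^2/144,\qquad B_k:=\{y_k\le2^{k/2}\eta_k\}\in\mathcal F_{t_k}.$$
Under $Q$, the normalized increments of $W^1$ on $I_k$ are $G_i+h_i$, $i\le 2^k$. Here the $G_i$ are i.i.d. standard Gaussian and independent of $\mathcal F_{t_{k+1}}$, and $\sum_i|h_i|\le2^{k/2}y_k$.

If $B_k$ occurs and the signs equal $w\in\{\pm1\}^{2^k}$, then $\sum_i(w_iG_i)^-\le2^k\eta_k$. We have $E[e^{-tG_i^-}]\le\frac12(1+1/t)$. The Chernoff bound with $t=\eta_k^{-1/2}$ gives
$$Q(\xi_k=w,\ B_k\,|\,\mathcal F_{t_{k+1}})\le|\mathbb F_k|^{-1}\exp(\vartheta_k2^k/6).\tag{2.17}$$

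*Step 3: averaging over lines.* Norms of functions on $\mathbb F_k$ refer to the uniform probability. For $h:\mathbb F_{k-1}^2\to\mathbb C$, let $\bar h$ be its mean, and let $Th(a,b)$ be the mean of $s\mapsto h(s,as+b)$. For uniform $(a,b)$, the values $as+b$ are uniform and pairwise independent. Hence
$$\|Th-\bar h\|_2\le|\mathbb F_{k-1}|^{-1/2}\|h\|_2,\qquad\|Th-\bar h\|_1\le2\|h\|_1.$$
By the Riesz–Thorin theorem, for $0<\vartheta\le1$,
$$\|Th-\bar h\|_{1+\vartheta}\le2|\mathbb F_{k-1}|^{-\vartheta/(1+\vartheta)}\|h\|_{1+\vartheta}.$$
Combine this with (2.17), Hölder's inequality and $\log|\mathbb F_{k-1}|\ge2^k/3$. For every $\mathcal F_{t_{k+1}}$-measurable function $h\ge0$ we get
$$E_Q[Th(\xi_k)1_{B_k}\,|\,\mathcal F_{t_{k+1}}]\le\gamma_k\|h\|_{1+\vartheta_k},\qquad\gamma_k:=1+2e^{-\vartheta_k2^k/12}.\tag{2.18}$$

*Step 4: iteration.* Put $p_K:=1$ and $p_k:=(1+\vartheta_k)p_{k-1}$ for $k>K$. Then $p_k\le p_*:=\prod_{j\ge1}(1+2^{-j/8})<\infty$, and $\prod_{k>K}\gamma_k\le C$.

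Let $J>K$ and $f_J:\mathbb F_J\to\mathbb R_+$. Define recursively $f_{k-1}(s):=f_k(s,a_ks+b_k)$. The function $f_k$ is $\mathcal F_{t_{k+1}}$-measurable. Applying (2.18) to $h=f_k^{p_{k-1}}$ and using Jensen's inequality, we get
$$E_Q\big[\|f_{k-1}\|_{p_{k-1}}1_{B_k}\,\big|\,\mathcal F_{t_{k+1}}\big]\le\gamma_k\|f_k\|_{p_k}.$$
Also $f_J(U_J)=f_K(U_K)\le2^{2^K}\|f_K\|_1$. Let
$$\Omega_K:=\bigcap_{k>K}B_k=\{y_k\le2^{(k+K)/4}/144\ \text{ for all }k>K\}.$$
Conditioning successively for $k=K+1,\dots,J$ yields
$$E_Q[f(U)1_{\Omega_K}]\le C\,2^{2^K}\|f\|_{L^{p_*}[0,1]}\tag{2.19}$$
for nonnegative dyadic step functions $f$. By approximation it holds for all bounded Borel $f\ge0$.

*Step 5: conclusion.* Let $\mathsf K$ be the least $K$ such that $\Omega_K$ occurs. It is finite because the sequence $(y_k)$ is bounded. By (1.4) and (2.19),
$$Q(X-E[X]>y,\ \mathsf K=K)\le C\,2^{2^K}e^{-y^2/p_*}.$$
Integrate over $y>C_12^{K/2}$ for a large absolute constant $C_1$, and sum over $K$. This gives
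$$E_Q[X]-E[X]\le C+C_1E_Q[2^{\mathsf K/2}].$$
If $\mathsf K\ge30$, minimality gives some $k\ge\mathsf K$ with $y_k>2^{(k+\mathsf K-1)/4}/144\ge2^{k/4}$. Then $Y\ge y_k\ge c2^{\mathsf K/2}$. Thus $2^{\mathsf K/2}\le C+CY$ in all cases. ∎

*Proof of Theorem 1.3.* The definition of $g^*$ and the convexity of $g$ give
$$s\le g(z)/z\ \Longrightarrow\ \zeta(s)\le z\ \Longrightarrow\ s\le g(2z)/z.$$
Moreover $\sum_{k\ge0}\zeta(2^k)^{-2}=\int_0^\infty2z^{-3}\,\#\{k:\zeta(2^k)\le z\}\,dz$. So (a) is equivalent to
$$\sum_{k\ge0}\zeta(2^k)^{-2}<\infty.\tag{2.20}$$

*(a) ⇒ (b).* By monotonicity, (2.20) implies $\sum_k\zeta(2^{k/4})^{-2}<\infty$. Choose $\delta_k>0$ with $\sum_k\delta_k\le1$ and $\delta_k\zeta(2^{k/4})^2\to\infty$, and take $U$ from Proposition 2.7. The function
$$b(y):=\zeta(y)\min\{\sqrt{\delta_k}:\ 2^{k/4}\le y\},\qquad y\ge1,$$
tends to infinity. If $Y=y_k\ge2^{k/4}$, Jensen's inequality gives
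$$\int_0^1g^*(|q_t|)\,dt\ge\delta_k\,g^*\big(Y/\sqrt{\delta_k}\big)\ge Yb(Y).\tag{2.21}$$
Hence (1.1) holds with the finite function $l(\lambda):=C\lambda+\sup_{y\ge1}y\,(C\lambda-b(y))^+$.

*(b) ⇒ (c).* Realize an i.i.d. sequence with law $\mu$ as a Borel function of $U$. By $T_2$ there is a constant $C$, independent of $n$, such that $\phi(S_1,\dots,S_n)/C$ satisfies (1.4) for every 1-Lipschitz $\phi$.

*(c) ⇒ (a).* Apply Lemma 2.2 to the measure $\mu_0$ of Example 2.6, with $m=2^j$ and $\lambda=1$. Since $\delta_k\ge2^{-k}$,
$$\delta_k\,g^*\Big(\sqrt{2^k/\delta_k}\Big)\le\sqrt{2^k\delta_k}\ \zeta(2^k).$$
By (2.3) and (2.16) there is $K_0$, independent of $j$, such that
$$\zeta(2^K)^{-1}\le C\sum_{k\le K}2^{-(K-k)/2}\sqrt{\delta_k}\quad\text{for }K_0\le K<j.$$
The right side is bounded in $\ell^2$, uniformly in $j$. Letting $j\to\infty$ gives (2.20). ∎

## 3 Applications

**3.1 Transport-type inequalities.** The dual form of (1.1) used in [21] is an inequality for $\mathcal W_1$. On the line, the existence of a dimension-free version of it is equivalent to the existence of one for $\mathcal W_r$. Both distances refer to the Euclidean norm of $\mathbb R^n$.

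**Corollary 3.1.** *Let $1<r<2$ and $p=r/(r-1)$. A probability measure $\mu$ on $\mathbb R$ with finite second moment satisfies (ii) of Theorem 1.2 if and only if there are a constant $C$ and an i.i.d. $\mathcal F_1$-measurable sequence $(S_i)$ with law $\mu$ such that*
$$\mathcal W_r\big(Q^q\circ(S_1,\dots,S_n)^{-1},\ \mu^{\otimes n}\big)^r\le CE_{Q^q}\int_0^1|q_t|^r\,dt\quad\text{for all }n\text{ and all }q\in\mathcal Q.$$

*Proof.* Under (ii), this is (2.15). Conversely, the inequality gives $E_{Q^q}[X]-E[X]\le C\alpha(q)^{1/r}$ for $X=\phi(S_1,\dots,S_n)$ with $\phi$ 1-Lipschitz, and hence (i). ∎

**3.2 Between Talagrand's and the logarithmic Sobolev inequality.** Cattiaux and Guillin [5] showed that these two inequalities are not equivalent, see also [14]. Superquadratic generators place a continuum of distinct properties between them. Let $\mathbf C_p$ denote property (i) of Theorem 1.2.

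**Corollary 3.2.** *For probability measures on $\mathbb R$ and $2<p<p'<\infty$,*
$$\text{logarithmic Sobolev}\ \Longrightarrow\ \mathbf C_{p'}\ \Longrightarrow\ \mathbf C_p\ \Longrightarrow\ T_2,$$
*and none of these implications can be reversed.*

*Proof.* The logarithmic Sobolev inequality implies the Poincaré inequality. By Lemma 2.1 it also implies
$$x_\pm(m+1)-x_\pm(m)\le C(1+m)^{-1/2}.\tag{3.1}$$
Hence $x_\pm(m)-x_\pm(m-2^k)\le C2^k/\sqrt m$, which gives (1.3) for every exponent. The second implication holds because $2p/(p-2)$ decreases in $p$. The third was shown in Section 2.2.

By Example 2.6, $\mu_0$ satisfies $T_2$ but not $\mathbf C_p$. The measure $\mu_{1/2-1/p'}$ satisfies $\mathbf C_p$ but not $\mathbf C_{p'}$. Finally, $\mu_{1/2}$ satisfies $\mathbf C_{p'}$, and by (2.16) with $K=0$ it violates (3.1). ∎

**3.3 Dimension-free bounds under Talagrand's inequality.** Under (ii) of Theorem 1.2, our realization satisfies
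$$\rho_p\Big(\frac\lambda n\sum_{i=1}^n\big(f_i(S_i)-E[f_i(S_i)]\big)\Big)\le C\lambda^pn^{-p/2}$$
for all 1-Lipschitz $f_i$. So the liquidity premium decays with the size of the portfolio, whereas the bound for identically distributed claims in [21, Section 3.3] is constant in $n$. If only $T_2$ is known, a logarithmic correction is needed for large positions.

**Corollary 3.3.** *Let $2<p<\infty$ and $l_b(\lambda):=\lambda+\lambda^p\log^b(e+\lambda)$. If $b>p/2-1$, every probability measure on a Polish space satisfying $T_2$ has dimension-free concentration for $\rho_p$ with a multiple of $l_b$. For $b=p/2-1$ this fails for the measure $\mu_0$ on $\mathbb R$.*

*Proof.* Let $b>p/2-1$, and use Proposition 2.7 with $\delta_k=c(k+1)^{-b/(p/2-1)}$. If $Y=y_k\ge2^{k/4}$, then $k\le4\log_2Y$. The first inequality in (2.21) therefore gives
$$\int_0^1g^*(|q_t|)\,dt\ge cY^r\log^{-b/(p-1)}(e+Y).$$
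The expression $C\lambda y-cy^r\log^{-b/(p-1)}(e+y)$ is positive only if $y\le C\lambda^{p-1}\log^b(e+\lambda)$. So (b) of Theorem 1.3 holds with a multiple of $l_b$, and we conclude as in the proof of (b) ⇒ (c).

Now let $b=p/2-1$ and suppose that the bound holds for $\mu_0$. In (2.3) take $m=2^j$ and $\lambda=\varepsilon\,(2^{K/2}K^{-b})^{1/(p-1)}$. For a small fixed $\varepsilon>0$ and large $K$, the left side absorbs $l(\lambda)+4g^*(1)$, by (2.16). We obtain
$$K^{-(1-r/2)}\le C\sum_{k\le K}2^{-(K-k)r/2}\,\delta_k^{1-r/2}\quad\text{for }K_0\le K<j,$$
with $K_0$ independent of $j$. Taking $\ell^{\beta/r}$ norms gives $\sum_{K_0\le K<j}1/K\le C$ for all $j$, which is impossible. ∎

**Remark 3.4.** Our lower bounds apply to every i.i.d. realization, while the upper bounds concern the realizations constructed above. The criterion (1.3) is one-dimensional. We do not know whether the logarithmic Sobolev inequality gives the bound $C\lambda^p$ for measures on $\mathbb R^k$ with $k\ge2$.
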